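\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\GM}{\mathcal{G}_M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Threshold at Order Two Between\\ Constrained Zonotope Laws and Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained zonotope models uncertainty by bounded factors, and a Gaussian mixture models it by modes and noise. We determine when the second model can imitate the first in high dimension. Let $N$ free factors be uniform on a polytope and mapped linearly onto $\R^d$, with $d\to\infty$ and $N/d\to\rho$. We minimise the total variation distance between such a law and a mixture of $e^{o(d)}$ Gaussians over the polytope, the map, and all weights, means and covariances. The minimum tends to $\TV(\N(0,1),\N(0,2-2/\rho))$ for $1\le\rho\le2$, and to zero for $\rho\ge2$. One Gaussian attains this limit. For $\rho<2$, vanishing error requires $\exp(\Omega(2d-N))$ components for every such law, and $\exp(O(2d-N))$ suffice for a suitable one, with universal constants. In particular, the uniform law on every convex body needs exponentially many Gaussians, and some spectrahedra need no more. The lower bounds extend to hybrid probabilistic zonotopes whose constraints involve only the bounded factors. There each Gaussian factor counts as two bounded ones, and each of up to $d/2$ binary factors removes one dimension.
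\end{abstract}

\section{Introduction}

Set-based estimation treats bounded drift and stochastic noise as different kinds of uncertainty. Mixture models do without this distinction, since Gaussian mixtures approximate every density. Zhang and Alanwar~\cite{ZA} argue for keeping it. They introduce the hybrid probabilistic zonotope (HProbZ) and prove that an unconstrained HProbZ with a nonzero bounded generator never equals a finite Gaussian mixture. That theorem allows a small mixture to come very close, and in their one-dimensional experiment eight components match the held-out likelihood. What matters to a user is whether a mixture of affordable size can reproduce the probabilities of all events.

We answer this question in high dimension. The answer is governed by the \emph{order}, the number of free bounded factors per output dimension. Below order two, no choice of generators or constraints brings a bounded law close to a mixture of subexponential size. At order two, a bounded law can be asymptotically indistinguishable from one Gaussian (Tab.~\ref{tab}).

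\textbf{Contributions.}
\textbf{(i)} We compute, at every order, the exact limit of the least distance between constrained zonotope laws and mixtures of subexponential size (\S\ref{sec:thr}).
\textbf{(ii)} At each order below two, we show that the least number of components giving vanishing error for some law is $\exp(\Theta(2d-N))$. The matching construction uses the positive semidefinite cone (\S\ref{sec:count}).
\textbf{(iii)} We extend both lower bounds to HProbZ laws whose constraints act on the bounded factors (\S\ref{sec:hyb}).
The lower bounds need no independence among the bounded factors and no restriction on the means or covariances of the mixture.

\begin{table}[h]
\centering\small
\caption{The most favourable constrained zonotope law, as $d\to\infty$ and $N/d\to\rho$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\rho=1$ & $1<\rho<2$ & $\rho\ge2$\\
\midrule
Least error with $e^{o(d)}$ components & $1$ & $\TV(\N(0,1),\N(0,2-2/\rho))$ & $0$\\
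Components for vanishing error & $e^{\Theta(d)}$ & $e^{\Theta(2d-N)}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $\GM$ be the set of mixtures of at most $M$ nondegenerate Gaussians on $\R^d$, and let $\TV(p,q)=\sup_A|p(A)-q(A)|$. We identify laws with their densities. We write $|A|$ for volume, $h$ for differential entropy, and $h_0=\frac d2\log(2\pi e)$. The variables $\xi\sim\N(0,1)$ and $Z\sim\N(0,I_d)$ are independent of everything else. The constants $c_0$ and $C$ are positive and universal, and $C$ may change from line to line.

A nonnegative function $f$ has \emph{excess} $k>0$ if $\{f>0\}$ is convex and $f^{1/k}$ is concave there. It has excess $0$ if it is a multiple of the indicator of a convex set. Excess $k$ implies every larger excess, and it implies log-concavity. A probability density with finite excess is bounded and has bounded support. By Brunn's principle, a linear image in $\R^d$ of the uniform law on a convex body in $\R^N$ has excess $N-d$, provided the map is onto.

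\paragraph{The gap.} If a density $f$ has excess $k$, its information content $-\log f(X)$ has variance at most $kd/(k+d)$~\cite[Cor.~5.4]{FLM}. For a Gaussian the variance is $d/2$. This points to $k=d$ as the threshold for one Gaussian, but it gives no bound for mixtures. On a convex body the information content is constant, so it cannot detect a component that lies inside the body. Volume counting is not enough either, since a Euclidean ball has almost the same entropy as its Gaussian fit. We need a statistic that works for every body and against exponentially many components at once.

\section{The Threshold at Order Two}\label{sec:thr}

\begin{definition}[Constrained zonotope law]\label{def}
Let $\alpha$ be uniform on a polytope $\mathcal P=\{\alpha\in[-1,1]^{n_d}:A_d\alpha=b\}$ of dimension $N$. If $c+G_d\alpha$ has a density on $\R^d$, we call its law a \emph{constrained zonotope law with $N$ free factors}. Its \emph{order} is $N/d$.
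\end{definition}

The support is a constrained zonotope~\cite{Scott}, and the density has excess $N-d$. Put
\[
\Delta(\rho)=\TV\big(\N(0,1),\,\N(0,2-2/\rho)\big)\qquad(1<\rho<2),
\]
with $\Delta=1$ on $[0,1]$ and $\Delta=0$ on $[2,\infty)$. This function is uniformly continuous, and it is positive for $\rho<2$.

\begin{theorem}[Exact distance to small mixtures]\label{thm:dist}
For every $\eps>0$ there are $c_\eps>0$ and $d_\eps$ such that the following hold for $d\ge d_\eps$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $f$ is a density of excess $k$ on $\R^d$ and $q\in\GM$ with $M\le e^{c_\eps d}$, then
\[\TV(f,q)\ge\Delta(1+k/d)-\eps .\]
\item For every $N\ge d$, some constrained zonotope law $f$ with $N$ free factors satisfies $\TV(f,\N(0,I))\le\Delta(N/d)+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Convexity forces all components that matter to have comparable covariances in most directions. We smooth $f$ with a small copy of one of them, and let $T$ be the negative log-density of the result. Ehrhard's inequality shows that smoothing adds little excess, so $T$ is about as concentrated as a normal variable of variance $kd/(k+d)$. Under each component that matters, a dilation argument shows that $T$ is at least as spread out as a normal variable of variance about $d/2$. A double cone gives (ii). Full proof in App.~\ref{app:dist}.
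\end{proof}

\paragraph{Reading the threshold.} When the law may be chosen, subexponentially many components do no better than one. At $k=0$ the theorem applies to the uniform law on any convex body. For every mixture of subexponential size, some event then has probability near one under the body and near zero under the mixture.

\section{The Number of Components Below the Threshold}\label{sec:count}

Theorem~\ref{thm:dist} leaves open whether exponentially many components ever suffice. Gaussians leak across a hard boundary, and this might force them to be much smaller than the body. The spectrum of a Gaussian matrix, however, has a sharp edge. Large Gaussians therefore fit inside the positive semidefinite cone.

\begin{proposition}[Spectrahedra]\label{prop:spec}
There are convex bodies $K_d\subset\R^d$, each an affine section of a positive semidefinite cone, and mixtures $q_d$ of at most $e^{Cd}$ Gaussians, such that $\TV(\mathrm{Unif}(K_d),q_d)\to0$.
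\end{proposition}

\begin{proof}[Proof sketch]
Invariance under $X\mapsto AXA^\top$ expresses a Wishart law, up to vanishing error, as a continuous mixture of Gaussians $P^{1/2}(I+H)P^{1/2}$. We sample $e^{Cd}$ of them, and fix the trace to make the Wishart density constant. Full proof in App.~\ref{app:spec}.
\end{proof}

More generally, each factor missing from $2d$ multiplies the least size of the mixture by a constant.

\begin{theorem}[Number of components]\label{thm:count}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For every $d\ge1$, every density $f$ of excess $k$ on $\R^d$, and every $q\in\GM$,
\[\log M\ge c_0(d-k)-d\sqrt{\TV(f,q)}-d^{3/4}.\]
For a constrained zonotope law, $d-k=2d-N$.
\item For every $\eps>0$, all $d\ge d_\eps$, and all $d\le N\le2d$, there are a constrained zonotope law $f$ with $N$ free factors and a mixture $q\in\GM$ with
\[\TV(f,q)\le\eps,\qquad \log M\le C(2d-N).\]
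\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A good approximation with $e^{\delta d}$ components makes the entropies of $X\sim f$ and $X+Z$ Gaussian up to $O(\delta d)$, in suitable coordinates. Optimal transport and a dimensional Bochner inequality then give a nearly quadratic statistic with variance at most $kd/(k+d)+O(\delta d)$. The mixture forces this variance to be at least $d/2-O(\delta d)$. For (ii), we take the product of a spectrahedron and a double cone. Full proof in App.~\ref{app:count}.
\end{proof}

\section{Binary Modes and Gaussian Noise}\label{sec:hyb}

Consider an HProbZ whose constraints act on the bounded factors:
\begin{equation}\label{eq:hpz}
Y=c+G_b\beta+G_d\alpha+G_s\nu\in\R^d .
\end{equation}
Here $\alpha$ is uniform on a polytope $\mathcal P$ of dimension $N$, $\beta$ has any law on $\{-1,1\}^{n_b}$, and $\nu\sim\N(0,I_{n_q})$. The three are independent, and the generator matrices are arbitrary.

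\begin{theorem}[Effective order of an HProbZ]\label{thm:hyb}
Let $Y$ be as in \eqref{eq:hpz} with $n_b\le d/2$, and put $d'=d-n_b$ and $N'=N+2n_q$. If $G_s=G_dB$ with the columns of $B$ parallel to $\mathcal P$, one may instead take
\[N'=N+2\big(h(\alpha+B\nu)-h(\alpha)\big),\]
with entropies computed in the affine hull of $\mathcal P$. For every $\eps>0$ there are $c_\eps>0$ and $d_\eps$ such that, for $d\ge d_\eps$ and $q\in\GM$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item if $M\le e^{c_\eps d}$, then $\TV(Y,q)\ge\Delta(N'/d')-\eps$;
\item in all cases, $\log M\ge c_0(2d'-N')-d\sqrt{\TV(Y,q)}-\eps d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Project out the binary generators. After discarding an event of vanishing probability, the remaining law has excess $N'-d'+o(d)$. Full proof in App.~\ref{app:hyb}.
\end{proof}

\paragraph{The cost of noise.} The coefficient $2$ in $N+2n_q$ cannot be lowered, since $N=n_b=0$ and $n_q=d$ allow an exact Gaussian. The entropy form also covers noise of full rank. For the diagonal likelihood of~\cite{ZA}, suppose that every half-width is at least twice its noise scale. The Gaussian upper bound on entropy gives $N'\le d+d\log(7\pi e/24)<1.92\,d$. If $n_b=o(d)$, vanishing error therefore takes $e^{\Omega(d)}$ components.

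\section{Related Work}

\paragraph{Zonotopes with densities.} Constrained zonotopes are due to Scott et al.~\cite{Scott}. Kousik~\cite{Kousik} places densities on zonotopes and uses them for order reduction. The closest statement to ours in this literature is the exact non-representability theorem of~\cite{ZA}. It covers unconstrained laws at every order and noise level, but it bounds neither the distance nor the number of components.

\paragraph{Approximation by Gaussian mixtures.} Ma, Wu and Yang~\cite{MWY} determine the number of components needed for one-dimensional location mixtures with a fixed variance. H.~D.~Nguyen~\cite{HN} studies which densities can be approximated in relative entropy. Darijani et al.~\cite{Dar} place one Gaussian on each simplex of a triangulated set and obtain a relative entropy bound of order $d$. We know of no earlier exponential lower bound that holds for every convex body and arbitrary covariances.

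\paragraph{High-dimensional convexity.} Klartag~\cite{K07} showed that convex bodies have nearly Gaussian marginals of low dimension. Theorem~\ref{thm:dist} shows that $1/2$ is the largest limiting fraction of the dimension that such a marginal can have, for any body. Concentration of information content is due to Bobkov and Madiman~\cite{BM}. Its sharp form for densities of given excess is due to Fradelizi, Li and Madiman~\cite{FLM}. The marginal of our double cone is one of their extremisers, and Lemma~\ref{lem:peak} is a distributional version of their variance bound. Lemma~\ref{lem:var} combines the Bochner method of~\cite{K09}, its dimensional refinement~\cite{VHN,KM}, Stein kernels built by Gaussian interpolation~\cite{Cha}, and the deficit term in Talagrand's transport argument~\cite{Tal}. Stein kernels also enter the sharp thin-shell bound~\cite{CK}. The sampling step in Proposition~\ref{prop:spec} is the usual soft-covering argument~\cite{HV}.

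\section{Conclusion}

In high dimension, every constrained zonotope law of fixed order below two is separated from all Gaussian mixtures of subexponential size. The least separation tends to $\Delta(\rho)$, and closing it takes $\exp(\Theta(2d-N))$ components in the best case. From order two on, boundedness alone gives no separation.

\paragraph{Limitations.} The constants $c_0$ and $C$ do not match, and the bounds are informative only for large $d$. The upper bounds concern specially chosen laws. Their polytopes have dimension $N$ but may need very many generators and constraints. Theorem~\ref{thm:hyb} does not cover constraints on binary or Gaussian factors, and it gives nothing when $N'\ge2d'$.

\appendix
\noindent\textbf{Appendix outline.} \textbf{A} states the published results that we use. \textbf{B} contains the full proofs.

\section{Standard Tools}

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. In $\N(m,S^2)$, the matrix $S$ is symmetric positive definite. We write $\Phi$ for the standard normal distribution function.

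\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Excess}~\cite{Bor}. A product of functions of excesses $a$ and $b$ has excess $a+b$. Integrating out $n$ variables turns excess $a$ into excess $a+n$. Marginals and independent sums of log-concave vectors are log-concave.

\item \emph{Information content}~\cite[Rem.~5.6]{FLM}. If $X$ has a log-concave density $p$ on $\R^n$, then $\Var(\log p(X))\le n$.

\item \emph{Ehrhard's inequality}~\cite{Ehr}. For convex sets $A,B$ of standard Gaussian measure in $(0,1)$, and $\lambda\in[0,1]$,
\[\Phi^{-1}\gamma(\lambda A+(1-\lambda)B)\ge\lambda\Phi^{-1}\gamma(A)+(1-\lambda)\Phi^{-1}\gamma(B).\]

\item \emph{Stam's inequality}~\cite{Stam}. If $Y$ has a smooth density $e^{-T}$ on $\R^d$ and finite second moments, then $\E|\nabla T(Y)|^2\ge2\pi e\,d\,e^{-2h(Y)/d}$.

\item \emph{Contraction}~\cite{Caf,Mc}. Let $p\propto e^{-|x|^2/2-W(x)}$ with $W:\R^d\to\R\cup\{\infty\}$ convex. The Brenier map $\phi$ from $\N(0,I)$ to $p$ is $1$-Lipschitz. Almost everywhere, $\nabla\phi$ is symmetric and $0\prec\nabla\phi\preceq I$. Moreover, $h(p)=h_0+\E\log\det\nabla\phi(Z)$.

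\item \emph{Gaussian interpolation}~\cite{Cha,Pis}. Let $\zeta,\zeta''$ be standard Gaussian vectors and $t$ be uniform on $[0,1]$, all independent. Put $\zeta'=t\zeta+\sqrt{1-t^2}\,\zeta''$. For Lipschitz $F,G$,
\[\Cov(F(\zeta),G(\zeta))=\E\,\nabla F(\zeta)\cdot\nabla G(\zeta').\]
For a $C^1$ map $G$ into a Euclidean space, $\E|G(\zeta)-\E G(\zeta)|^4\le C\,\E\|\nabla G(\zeta)\|_F^4$.

\item \emph{Bochner--Reilly inequality}~\cite{KM}. Let $X$ have density $e^{-V}$ on a smooth convex body, with $V$ and $R$ smooth up to the boundary. The Neumann problem $\tr\nabla^2v-\nabla V\cdot\nabla v=\E R(X)-R$ has a smooth solution. With all functions evaluated at $X$,
\[\Var R=\E\,\nabla R\cdot\nabla v\ \ge\ \E\|\nabla^2v\|_F^2+\E\,\nabla v^\top\nabla^2V\,\nabla v .\]

\item \emph{Random matrices}~\cite{Mui,DS}. On symmetric $n\times n$ matrices, $X\mapsto AXA^\top$ has Jacobian $|\det A|^{n+1}$. Let $X\succ0$ have density proportional to $e^{-n\tr X/2}$, a Wishart law with $n+1$ degrees of freedom. Then $n^n\det X$ is distributed as a product of independent $\chi^2_2,\dots,\chi^2_{n+1}$ variables. In probability, $\frac1n\log\det X\to-1$ and $\|X\|\to4$. A symmetric $G$ with density proportional to $e^{-n\tr G^2/4}$ has $\|G\|\to2$ in probability.
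\end{enumerate}

\section{Full Proofs}

\subsection{The Components That Matter}

Fix $\delta\in(0,1]$ and put $\theta=1/(\delta^2d)$, so that $e^{-\delta d}\le\theta$. For a log-concave density $p$ on $\R^d$, define the typical set $\mathcal T(p)=\{|\log p+h(p)|\le\delta d\}$. By (T2) and Chebyshev's inequality, for every Borel set $B$,
\begin{equation}\label{eq:typ}
p(\mathcal T(p))\ge1-\theta,\qquad|\mathcal T(p)|\le e^{h(p)+\delta d},\qquad p(B)\le\theta+|B|\,e^{-h(p)+\delta d}.
\end{equation}

\begin{lemma}\label{lem:rel}
Let $f$ be log-concave with entropy $h$. Let $q=\sum_j\pi_j\gamma_j\in\GM$ with $M\le e^{\delta d}$, and let $a>2\theta$. The convex set $L=\{-\log f\le h+\delta d\}$ has volume at most $e^{h+\delta d}$. It contains a set $A$ with $f(A)\ge1-2\theta$ and the following property.

Call $\gamma_j$ \emph{relevant} if $\gamma_j(A)\ge a$. If a relevant component exists, choose affine coordinates in which it is $\N(0,I)$. In these coordinates:
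\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $|h-h_0|\le4\delta d$, and every relevant $\N(m,S^2)$ has $|\log\det S|\le7\delta d$;
\item every Gaussian $\N(m,S^2)$ that gives $L$ mass above $2\theta$ has $\log\det S\le7\delta d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The volume bound follows from $\int f=1$. Obtain $A$ from $L$ by removing $\mathcal T(\gamma_j)$ for every $j$ with $h(\gamma_j)<h-4\delta d$. The removed volume is at most $e^{h-2\delta d}$, and $\mathcal T(f)\subset L$. Hence $f(A^c)\le\theta+e^{-\delta d}\le2\theta$.

Each of these components gives $A$ mass at most $\theta$, so a relevant component has entropy at least $h-4\delta d$. Conversely, if a Gaussian $\gamma$ has $\gamma(L)>2\theta$, then \eqref{eq:typ} gives $e^{h-h(\gamma)+2\delta d}>\theta\ge e^{-\delta d}$. Thus $h(\gamma)\le h+3\delta d$. Both claims follow from $h(\N(m,S^2))=h_0+\log\det S$.
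\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

In this subsection the small parameters are fixed while $d\to\infty$. Terms $o(1)$ depend only on these parameters and on $d$.

\begin{lemma}[Concentration]\label{lem:peak}
Fix $\tau>0$. Let $X$ have a density $f$ of excess $k\in[\tau d,2d]$, and put $\sigma^2=kd/(k+d)$. There is $u_0$ such that, uniformly in $w\ge0$,
\[\Pp(|-\log f(X)-u_0|\le w)\ge\Pp(\sigma|\xi|\le w)-o(1).\]
\end{lemma}

\begin{proof}
Take $f$ upper semicontinuous. Let $E$ be an independent standard exponential variable, and put $U=-\log f(X)+E$. Since $\sigma\to\infty$, it suffices to prove the bound for $U$. Its density is
\[e^{-u}\psi(e^{-u/k})^d,\qquad\psi(t)=|\{f^{1/k}\ge t\}|^{1/d}.\]
By Brunn--Minkowski, $\psi$ is concave on $(0,\max f^{1/k}]$. It is continuous there and vanishes beyond.

Let $t_0$ maximise $t^k\psi(t)^d$. Then $\psi(t)\le\psi(t_0)(t_0/t)^{k/d}$, with equality at $t_0$. By concavity, on its interval $\psi$ also lies below the tangent of the right side at $t_0$, which is
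\[\ell(t)=\psi(t_0)\big(1+\tfrac kd(1-t/t_0)\big).\]
On $\{\ell>0\}$, the ratio $\psi/\ell$ has intervals as superlevel sets, and it is largest at $t_0$. Put $u_0=-k\log t_0$. The density of $U-u_0$ is therefore
\[p_*(y)=e^{-y}\big(1+\tfrac kd(1-e^{-y/k})\big)_+^d\]
times a function that is nonincreasing in $|y|$ on each half-line. Conditionally on either half-line, $\{|y|\le w\}$ is thus at least as likely for $U-u_0$ as under $p_*$.

Taylor expansion gives $\log p_*(\sigma x)\to-x^2/2$ locally uniformly. Since $\log p_*$ is concave, $p_*(\sigma x)\to e^{-x^2/2}$ in $L^1$. Both conditional probabilities under $p_*$ are therefore $\Pp(\sigma|\xi|\le w)+o(1)$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:ehr}
Let $K\subset\R^n$ be bounded and convex, let $W$ be a centred and possibly degenerate Gaussian vector, and put $F(y)=\Pp(y-W\in K)$. For $b>0$, the function $F\,\mathbf 1\{F\ge e^{-b}\}$ has excess $2b+3$.
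\end{lemma}

\begin{proof}
The case $W=0$ is trivial, and otherwise $F<1$. By (T3), $\Phi^{-1}\circ F$ is concave on $\{F>0\}$. It is at least $-\sqrt{2b}$ on the convex set $\{F\ge e^{-b}\}$. It remains to check that the increasing function $\Phi^{1/(2b+3)}$ is concave on $[-\sqrt{2b},\infty)$. Its second derivative at $-x$ is nonpositive exactly when
\[x\,\Phi(-x)/\Phi'(x)\le1-1/(2b+3).\]
This is clear for $x\le0$. For $0<x\le\sqrt{2b}$, use Laplace's bound $\Phi(-x)/\Phi'(x)\le(x^2+2)/(x^3+3x)$.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Fix $\eta\in(0,0.01)$ and $\tau,\Lambda>0$. Put $\kappa=\max(1,\Lambda^2/\tau^2)$ and fix $0<\delta\le\eta^2/(14\kappa)$. Let $e^{-T}$ be a smooth density on $\R^d$ with $\nabla^2T\preceq\tau^{-2}I$. Let $\gamma=\N(m,S^2)$ have entropy at least $u_0-4\delta d$, and suppose that at most $\eta d$ eigenvalues of $S$ exceed $\Lambda$. Then, for $0\le w\le\sqrt d$,
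\[\gamma(|T-u_0|\le w)\le\Pp(\sqrt{d/2}\,|\xi|\le w)+3\eta+o(1).\]
\end{lemma}

\begin{proof}
Choose $n=\lceil(1-\eta)d\rceil$ orthonormal eigenvectors of $S$ with eigenvalues at most $\Lambda$. Write a sample of $\gamma$ as $W+rS\omega$, with three independent parts. Here $\omega$ is uniform on the sphere of radius $\sqrt n$ in their span, $nr^2\sim\chi^2_n$, and $W$ carries the mean and the other directions. The function $g(r)=T(W+rS\omega)$ satisfies $g''\le\kappa n$.

Put $s=\eta/\kappa$ and $u'=u_0+n\log(1+s)-6\delta d$. The set $\{T\le u'\}$ has volume at most $e^{u'}$. The Gaussian vector $W+(1+s)rS\omega$ has entropy $h(\gamma)+n\log(1+s)$, so by \eqref{eq:typ} it lies in this set with probability $o(1)$. Hence, for all $(W,\omega)$ outside an event of probability $o(1)$, there is $r_*$ with $|r_*-1-s|\le2n^{-1/4}$ and $g(r_*)>u'$.

Fix such a pair, and let $J=\{r:|r-1|\le n^{-1/4},\ |g(r)-u_0|\le w\}$. For $r_1<r_2$ in $J$ and large $d$, concavity of $g(r)-\kappa nr^2/2$ gives
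\begin{align*}
\frac{g(r_2)-g(r_1)}{r_2-r_1}&\ge\frac{g(r_*)-g(r_1)}{r_*-r_1}-\frac{\kappa n}2(r_*-r_2)\\
&\ge n\Big(\frac{\log(1+s)-7\delta}s-\frac{\kappa s}2-o(1)\Big)\ge(1-2\eta)n .
\end{align*}
So $J$ has diameter at most $2w/((1-2\eta)n)$. The law of $\sqrt{2n}(r-1)$ tends to $\N(0,1)$ uniformly on intervals. Therefore
\[\gamma(|T-u_0|\le w)\le\Pp\Big(|\xi|\le\frac{w\sqrt{2/n}}{1-2\eta}\Big)+o(1).\]
Since $w\le\sqrt d$, replacing the threshold by $w\sqrt{2/d}$ costs at most $3\eta$.
\end{proof}

\medskip\noindent\textbf{Part (i): Setup.} We may assume $k\le d$ and $\eps<0.01$, and it suffices to prove the bound with error $5\eps$. Replacing $k$ by $\max(k,1)$ changes $\Delta(1+k/d)$ by $o(1)$, so assume $k\ge1$. Choose $\tau\in(0,0.1)$ so that $\Delta$ varies by at most $\eps$ on intervals of length $7\tau$. Put $\lambda=\eps/10$ and $\Lambda=1+1/\lambda$. Fix $\delta\le\min(\tau/10,\lambda/14)$ small enough for Lemma~\ref{lem:anti} with $\eta=\eps$, and let $M\le e^{\delta d}$.

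Apply Lemma~\ref{lem:rel} with $a=\eps$. If no component is relevant, then $f(A)-q(A)\ge1-\eps-o(1)$, and we are done. Otherwise we use the coordinates of that lemma.

\medskip\noindent\textbf{Comparable covariances.} Let $\N(m,S^2)$ be relevant, and let $Z'$ be an independent copy of $Z$. By convexity, $(1-\lambda)Z+\lambda(m+SZ')$ lies in $L$ with probability at least $\eps^2>2\theta$. Lemma~\ref{lem:rel}(b) gives
\[\log\det(I+\lambda^2S^2)\le14\delta d-2d\log(1-\lambda)\le4\lambda d .\]
Hence at most $4\lambda d/\log2\le\eps d$ eigenvalues of $S$ exceed $1/\lambda$. So at most $\eps d$ eigenvalues of $(S^2+\tau^2I)^{1/2}$ exceed $\Lambda$.

\medskip\noindent\textbf{Smoothing adds little excess.} Let $X\sim f$, and let $Y=X+\tau Z$ have density $e^{-T}$. Differentiation gives
\[\nabla^2T(y)=\tau^{-2}I-\tau^{-4}\Cov(X\mid Y=y)\preceq\tau^{-2}I.\]
Let $U=-\log f(X)+E$ as in Lemma~\ref{lem:peak}. By (T2), $|U-h|\le\delta d$ with probability $1-o(1)$. The pair $(Y,U)$ has the log-concave density $e^{-u}F(y,e^{-u/k})$, where
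\[F(y,t)=\Pp\big((y-\tau Z,t)\in K\big),\qquad K=\{(x,t):0<t\le f(x)^{1/k}\}.\]
Write $F_*=F(Y,e^{-U/k})$.

Since $L+\tau L=(1+\tau)L$, the event $\{Y\in(1+\tau)L,\ |U-h|\le\delta d\}$ has probability at least $\eps-o(1)$. The part of it on which $F_*<e^{-2\tau d}$ has probability at most
\[(1+\tau)^d\,|L|\,e^{-h+\delta d}\,e^{-2\tau d}\le e^{-(\tau-2\delta)d}=o(1).\]
So $U-\log F_*\le h+(2\tau+\delta)d$ with probability at least $\eps/2$. This variable is the information content of $(Y,U)$, and its variance is at most $d+1$. It is therefore at most $h+(2\tau+2\delta)d$ with probability $1-o(1)$. It follows that $F_*\ge e^{-3\tau d}$ with probability $1-o(1)$.

Now define
\[\tilde f(y)=\int_0^\infty F(y,t)\,\mathbf 1\{F(y,t)\ge e^{-3\tau d}\}\,kt^{k-1}\,dt .\]
Then $\tilde f\le e^{-T}$ and $\int\tilde f=1-o(1)$. In particular, $|T(Y)+\log\tilde f(Y)|\le\log2$ with probability $1-o(1)$. By Lemma~\ref{lem:ehr} and (T1), $\tilde f$ has excess $k_1=k+6\tau d+3$. Apply Lemma~\ref{lem:peak} to $\tilde f/\int\tilde f$. With $\sigma_1^2=k_1d/(k_1+d)$, we obtain $u_0$ such that, uniformly in $w$,
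\begin{equation}\label{eq:peak}
\Pp(|T(Y)-u_0|\le w)\ge\Pp(\sigma_1|\xi|\le w)-o(1).
\end{equation}

\medskip\noindent\textbf{The test.} For $v<1$, the densities of $\N(0,v)$ and $\N(0,1)$ cross at $\pm\sqrt{v\log(1/v)/(1-v)}\in[-1,1]$. Hence some $w\le\sqrt{d/2}$ satisfies
\[\Pp(\sigma_1|\xi|\le w)-\Pp(\sqrt{d/2}\,|\xi|\le w)=\Delta(1+k_1/d),\]
where we take $w=0$ if $k_1\ge d$. Let $\gamma_j'=\gamma_j*\N(0,\tau^2I)$. Obtain $A'$ from $\{|T-u_0|\le w\}$ by removing $\mathcal T(\gamma_j')$ whenever $h(\gamma_j')<u_0-4\delta d$. The removed part has volume at most $e^{u_0-2\delta d}$, and $e^{-T}\le e^{-u_0+w}$ on it. It therefore contains $Y$ with probability $o(1)$.

Given a point $x$, draw $Z$ and accept if $x\in A$ and $x+\tau Z\in A'$. By \eqref{eq:peak}, a sample of $f$ is accepted with probability at least $\Pp(\sigma_1|\xi|\le w)-o(1)$. A sample of $\gamma_j$ is accepted with probability at most
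\begin{itemize}[nosep]
\item $\eps$, if $\gamma_j$ is not relevant;
\item $o(1)$, if $h(\gamma_j')<u_0-4\delta d$;
\item $\Pp(\sqrt{d/2}\,|\xi|\le w)+3\eps+o(1)$ otherwise, by Lemma~\ref{lem:anti}.
\end{itemize}
Thus $\TV(f,q)\ge\Delta(1+k_1/d)-3\eps-o(1)\ge\Delta(1+k/d)-4\eps-o(1)$.

\medskip\noindent\textbf{Part (ii): From convex bodies to constrained zonotopes.} The uniform law on a convex body in $\R^N$ is a total variation limit of uniform laws on polytopes $\{z:Hz\le g\}$. For small $t>0$, the injective affine map $z\mapsto\mathbf 1-t(g-Hz)$ sends such a polytope onto an affine section of a cube. So in all constructions we may use any convex body in $\R^N$ in place of $\mathcal P$. We may also increase $N$ by adding factors with zero generators.

\medskip\noindent\textbf{The double cone.} Let $k=N-d$. By the last remark and a subsequence argument, it suffices to treat $N/d\to\rho\in[1,2]$. The case $\rho=1$ is trivial, since $\Delta(1)=1$. Otherwise, let $X$ be the first block of a uniform point of
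\[\{(x,y)\in\R^d\times\R^k:|x|+|y|\le N/\sqrt d\}.\]
Then $X$ is rotation invariant, and $\sqrt d\,|X|/N\sim\mathrm{Beta}(d,k+1)$. By Stirling's formula and Scheff\'e's lemma, in total variation,
\[|X|-\sqrt d\to\N(0,1-1/\rho),\qquad|Z|-\sqrt d\to\N(0,1/2).\]
Hence $\TV(X,Z)=\TV(|X|,|Z|)\to\Delta(\rho)$.\qed

\subsection{Proof of Proposition~\ref{prop:spec}}\label{app:spec}

\textbf{A continuous mixture.} Let $n$ be the least integer with $\bar d=n(n+1)/2>d$, so that $\bar d\le3d$. Identify the symmetric $n\times n$ matrices with $\R^{\bar d}$ using the Frobenius norm. Let $(X,P)$ be positive definite matrices with joint density proportional to
\[e^{-n\tr X/2}\,(\det P)^{-(n+1)/2}\,e^{-25n\tr H^2}\,\mathbf 1\{\|H\|\le\tfrac12\},\qquad H=P^{-1/2}XP^{-1/2}-I .\]
The indicator is equivalent to $\frac23X\preceq P\preceq2X$. The eigenvalues of $H$ and the measure $(\det P)^{-(n+1)/2}dP$ are invariant under $(X,P)\mapsto(AXA^\top,APA^\top)$. This action is transitive on $X$, so the integral over $P$ of the last three factors is a finite positive constant. The marginal density $p$ of $X$ is therefore the Wishart density of (T8). With probability $1-o(1)$,
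\begin{equation}\label{eq:good}
\|X\|\le5,\qquad\|P\|\le10,\qquad\det P\ge e^{-2n}.
\end{equation}

Given $P$, we have $X=P^{1/2}(I+H)P^{1/2}$ and $\tr X=\tr P+\tr PH$. Completing the square shows that $H$ has the law of $G/10-P/100$ conditioned on $\|H\|\le\frac12$, with $G$ as in (T8). If $\|P\|\le10$, this condition holds whenever $\|G\|\le3$, which has probability $1-o(1)$. Let $\gamma_P$ be the Gaussian law of $X$ obtained by dropping the condition. Then $(X,P)$ is within $o(1)$, in total variation, of a pair $(X',P)$ with $X'\mid P\sim\gamma_P$.

\medskip\noindent\textbf{Sampling the components.} On \eqref{eq:good}, the Jacobian in (T8) gives
\[\sup\gamma_P\le(Cn)^{\bar d/2}(\det P)^{-(n+1)/2}\le(Cn)^{\bar d/2}.\]
Also $X$ lies in the Frobenius ball of radius $5\sqrt n$, whose volume is at most $(C/n)^{\bar d/2}$. So $p(X)\ge e^{-\bar d}(n/C)^{\bar d/2}$ with probability $1-o(1)$. Hence $\gamma_P(X)\le Bp(X)$ with probability $1-o(1)$, where $B=e^{Cd}$. The same holds for $X'$.

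Put $\tilde\gamma_P=\gamma_P\mathbf 1\{\gamma_P\le Bp\}$. We have shown that $\E\|\gamma_P-\tilde\gamma_P\|_1=o(1)$ and $\|\E\gamma_P-p\|_1=o(1)$. For independent copies $P_1,\dots,P_M$, the pointwise variance bound and Cauchy--Schwarz give
\[\E\Big\|\frac1M\sum_i\tilde\gamma_{P_i}-\E\tilde\gamma_P\Big\|_1\le\int\sqrt{Bp\,\E\gamma_P/M}\le\sqrt{B/M}.\]
With $M=\lceil dB\rceil$, some mixture $q=\frac1M\sum_i\gamma_{P_i}$ has $\TV(p,q)=o(1)$.

\medskip\noindent\textbf{Taking a section.} Let $\Pi$ be a linear map onto $\R^{\bar d-d}$ whose first coordinate is the trace. Averaged over $y=\Pi X$, the distance between the conditional laws of $p$ and $q$ given $\Pi=y$ is at most $2\TV(p,q)$. Choose $y$ for which it is $o(1)$. The conditional law of $p$ is uniform on the $d$-dimensional convex body $\{X\succeq0:\Pi X=y\}$. The conditional law of $q$ is a mixture of at most $M$ nondegenerate Gaussians on its affine hull.\qed

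\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

Call a density of excess $k\ge1$ \emph{regular} if its support is a smooth convex body and it is smooth and positive up to the boundary.

\begin{lemma}[A nearly quadratic statistic]\label{lem:var}
Let $X$ have a regular density of excess $k\ge1$, and let $Y=X+Z$ have density $e^{-T}$. Suppose that $0\le D\le d$ and
\[h(X)\ge h_0-D,\qquad h(Y)\le h_0+\tfrac d2\log2+D .\]
Put $R(x)=2\,\E T(x+Z)$ and $H=\nabla^2R$. Then $0\preceq H\preceq2I$ on $\R^d$, and
\[\E\tr H(X)\ge d-2D,\qquad\E\|H(X)-I\|_F^2\le70D,\qquad\Var R(X)\le\frac{kd}{k+d}+78D .\]
\end{lemma}

\begin{proof}
\textbf{The posterior.} Let $\mu(y)$ and $\Gamma(y)$ be the mean and covariance of $X$ given $Y=y$. Then $\nabla T(y)=y-\mu(y)$ and $\nabla^2T=I-\Gamma$. Since $T$ is convex, $0\preceq H\preceq2I$. By (T4),
\[d-\E\tr\Gamma(Y)=\E\tr\nabla^2T(Y)=\E|\nabla T(Y)|^2\ge\tfrac d2e^{-2D/d}\ge\tfrac d2-D .\]
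This proves the bound on $\E\tr H$. It also gives $\E\tr\Gamma(Y)\le d/2+D$.

Let $\phi_y$ be the Brenier map from $\N(0,I)$ to the law of $X$ given $Y=y$. Realise $X$ as $\phi_Y(\zeta)$, with $(\zeta,\zeta')$ as in (T6) and independent of $Y$. Put $B=\sqrt2\,\nabla\phi_Y(\zeta)$ and $B'=\sqrt2\,\nabla\phi_Y(\zeta')$. By (T5), $0\prec B\preceq\sqrt2I$. Since $h(X\mid Y)=h(X)+h_0-h(Y)$, (T5) also gives $\E\log\det B\ge-2D$. Gaussian integration by parts gives
\[\E\tr B=\sqrt2\,\E\,\zeta\cdot(X-\mu(Y))\le\tfrac d2+\E\tr\Gamma(Y)\le d+D .\]
On $(0,\sqrt2]$ we have $x-1-\log x\ge(x-1)^2/4$. Hence $\E\|B-I\|_F^2\le12D$, and likewise for $B'$.

\textbf{A Stein identity.} Put $Q=B'B$. From $Q-I=B'(B-I)+(B'-I)$ we get
\[\E\|Q-I\|_F^2\le(1+\sqrt2)^2\,12D\le70D .\]
By (T6), $\E[Q\mid Y]=2\Gamma(Y)$. Since $H(X)-I=\E[I-2\Gamma(Y)\mid X]$, Jensen's inequality proves the bound on $\E\|H-I\|_F^2$.

Let $w$ be a smooth vector field on the support of $X$. We use first that $Y-X$ is centred and independent of $X$, and then (T6) conditionally on $Y$:
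\begin{equation}\label{eq:stein}
\E\,\nabla R(X)\cdot w(X)=2\,\E\,(X-\mu(Y))\cdot w(X)=\E\langle Q,\nabla w(X)\rangle .
\end{equation}

\textbf{The variance.} Write the density of $X$ as $e^{-V}$. Excess $k$ gives $\nabla^2V\succeq\nabla V\nabla V^\top/k$. Let $v$ solve the Neumann problem in (T7). Taking expectations in the equation gives $\E\tr\nabla^2v=\E\,\nabla V\cdot\nabla v$. Call this number $a$, and put
\[r^2=\E\|\nabla^2v-\tfrac adI\|_F^2,\qquad b=\tfrac1d\,\E\tr Q\in[0,1+2D/d],\qquad\sigma^2=\tfrac{kd}{k+d}.\]
By (T7) and Jensen's inequality,
\[\Var R\ge r^2+a^2/d+a^2/k=r^2+a^2/\sigma^2 .\]
By (T7) and \eqref{eq:stein} with $w=\nabla v$,
\[\Var R=ab+\E\langle Q-I,\nabla^2v-\tfrac adI\rangle\le ab+r\sqrt{70D}.\]
Subtract the first bound from twice the second, and maximise over $a$ and $r$. This gives $\Var R\le b^2\sigma^2+70D\le\sigma^2+78D$.
\end{proof}

\begin{lemma}[Truncated second moment]\label{lem:trunc}
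Let $F$ be smooth on $\R^d$ with $0\preceq\nabla^2F\preceq8I$. For $t$ above a universal constant,
\[\E\min(F(Z)^2,td)\ge\E\tr\nabla^2F(Z)-d/2-Cd/t .\]
\end{lemma}

\begin{proof}
Put $v=\E F^2$ and $x=\frac1d\E\tr\nabla^2F\in[0,8]$. Then $xd=\E[F(Z)(|Z|^2-d)]\le\sqrt{2dv}$, so $v\ge x^2d/2\ge(x-\frac12)d$.

The affine part $\E F+(\E\nabla F)\cdot Z$ of $F$ has $L^4$ norm at most $C\sqrt v$. By two applications of the inequality in (T6), the remainder has $L^4$ norm at most $C\sqrt d$. So $\E F^4\le C_1(v+d)^2$ for a universal $C_1\ge1$.

If $v\le256C_1d$, then $\E\min(F^2,td)\ge v-\E F^4/(td)\ge v-Cd/t$. Otherwise the Paley--Zygmund inequality gives $\Pp(F^2\ge v/2)\ge1/(16C_1)$. For $t\ge128C_1$, the truncated moment is then at least $8d\ge xd$.
\end{proof}

\medskip\noindent\textbf{Part (i): Setup.} Put $\delta=\frac1d\log M+\sqrt{\TV(f,q)}+d^{-1/4}$. We must show that $d-k\le C\delta d$. We may assume that $1\le k\le d$ and that $\delta$ is below a small universal constant. We may also assume that $f$ is regular. Indeed, mollifying $f^{1/k}$ and restricting it to a smooth convex body inside the support approximates $f$ in total variation, and the claim is continuous in $\TV(f,q)$.

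We have $M\le e^{\delta d}$, $\TV(f,q)\le\delta^2$ and $\theta\le\delta^2$. Apply Lemma~\ref{lem:rel} with $a=3/4$. Since $q(A)\ge1-3\delta^2$, the components that are not relevant have total weight at most $12\delta^2$. We use the coordinates of that lemma.

\medskip\noindent\textbf{Covariances are close to the identity.} Let $\N(m,S^2)$ be relevant. With probability at least $1/2$, both $Z$ and $m+SZ$ lie in $L$, and then so does their midpoint. Lemma~\ref{lem:rel} gives $\log\det\frac{I+S}2\le7\delta d$ and $|\log\det S|\le7\delta d$. Write the eigenvalues of $S$ as $e^{x_i}$. Since $\frac{1+e^x}2=e^{x/2}\cosh\frac x2$, we obtain
\[\Big|\sum_ix_i\Big|\le7\delta d,\qquad\sum_i\min(x_i^2,|x_i|)\le C\sum_i\log\cosh\tfrac{x_i}2\le C\delta d .\]
Let $\Sigma$ be $S^2$ with its eigenvalues capped at $4$. Each of $\log\frac{1+e^{2x}}2$, $\min(e^{2x},4)-1$ and $(\min(e^{2x},4)-1)^2$ is within $C\min(x^2,|x|)$ of a fixed multiple of $x$. Hence
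\begin{equation}\label{eq:cov}
\log\det\tfrac{I+S^2}2\le C\delta d,\qquad|\tr\Sigma-d|\le C\delta d,\qquad\|\Sigma-I\|_F^2\le C\delta d .
\end{equation}

\medskip\noindent\textbf{Entropies.} Let $X\sim f$ and $Y=X+Z$. With probability at least $1/2$, $Y$ lies in the union of the sets $\mathcal T(\gamma_j*\N(0,I))$ over the relevant $j$. By \eqref{eq:cov}, this union has volume at most $\exp(h_0+\frac d2\log2+C\delta d)$. Applying \eqref{eq:typ} to the log-concave law of $Y$ gives $h(Y)\le h_0+\frac d2\log2+C\delta d$. Also $h(X)\ge h_0-4\delta d$. So Lemma~\ref{lem:var} applies with $D=C\delta d$.

\medskip\noindent\textbf{The comparison.} With $R$ and $H$ from Lemma~\ref{lem:var}, put $\bar R=\E R(X)$ and
\[\Xi=\min\big((R-\bar R)^2,\,d/\delta\big)-\tr H+\|H-I\|_F^2 .\]
Then $|\Xi|\le Cd/\delta$ everywhere, and
\begin{equation}\label{eq:up}
\E\,\Xi(X)\le\frac{kd}{k+d}-d+C\delta d .
\end{equation}

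Write a sample of a relevant $\gamma_j$ as $W+\Sigma^{1/2}Z$, where $W\sim\N(m,S^2-\Sigma)$. Given $W$, apply Lemma~\ref{lem:trunc} to $F(z)=R(W+\Sigma^{1/2}z)-\bar R$ with $t=1/\delta$. By \eqref{eq:cov},
\[\tr\nabla^2F=\tr H+(\tr\Sigma-d)+\langle\Sigma-I,H-I\rangle\ge\tr H-\|H-I\|_F^2-C\delta d .\]
Therefore $\int\Xi\,d\gamma_j\ge-d/2-C\delta d$. The weight of the other components and $\TV(f,q)$ are both $O(\delta^2)$. Since $|\Xi|\le Cd/\delta$, it follows that $\E\,\Xi(X)\ge-d/2-C\delta d$. Comparing with \eqref{eq:up} gives
\[\frac{d-k}4\le\frac d2-\frac{kd}{k+d}\le C\delta d .\]

\medskip\noindent\textbf{Part (ii).} Put $r=2d-N$. As shown in App.~\ref{app:dist}, we may use any convex body in $\R^N$. Choose $r_\eps$ so that the error in Proposition~\ref{prop:spec} is below $\eps/3$ in all dimensions from $r_\eps$ on, and let $d$ be large.
\begin{itemize}[nosep]
\item If $r\ge d/2$, use $K_d$ with $N-d$ unused factors. Then $\log M\le Cd\le2Cr$.
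\item If $r_\eps\le r<d/2$, use the product of $K_r$ with the double cone in $\R^{2(d-r)}$, and project the cone to $\R^{d-r}$. This has $r+2(d-r)=N$ factors. The second block is within $\eps/3$ of one Gaussian, so $\log M\le Cr$.
\item If $r<r_\eps$, use the double cone in $\R^N$ and one Gaussian. Its error is $o(1)$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:hyb}}\label{app:hyb}

We may assume $N'\le2d'$, since otherwise both claims are trivial. We may also assume $c_0\le1/2$.

\medskip\noindent\textbf{Removing the modes.} Project onto a $d'$-dimensional subspace orthogonal to the columns of $G_b$. This removes $\beta$, keeps $q$ a mixture of at most $M$ nondegenerate Gaussians, and does not increase total variation. If the projection of $Y$ has no density, the distance is $1$ and both claims hold. Otherwise we show that it is within $o(1)$ of a density of excess $N'-d'+o(d)$. Theorems~\ref{thm:dist}(i) and~\ref{thm:count}(i), in dimension $d'\ge d/2$, then give both claims.

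\medskip\noindent\textbf{Counting Gaussian factors.} Let $N'=N+2n_q$ and put $k'=n_q+d^{2/3}$. Since $n_q\le d$, the event $|\nu|^2\le k'$ has probability $1-o(1)$. On this ball $e^{-|\nu|^2/(2k')}$ is concave, because its Hessian is a positive multiple of $\nu\nu^\top-k'I$. So the conditioned law of $(\alpha,\nu)$ has excess $k'$ in dimension $N+n_q$. By (T1), its image has excess $k'+N+n_q-d'=N'-d'+d^{2/3}$.

\medskip\noindent\textbf{Counting entropy.} Let $G_s=G_dB$, $\Psi=h(\alpha+B\nu)-h(\alpha)\ge0$ and $N'=N+2\Psi$. In the affine hull of $\mathcal P$, the vector $\alpha+B\nu$ has the log-concave density $F/|\mathcal P|$, where $F(y)=\Pp(y-B\nu\in\mathcal P)$. The variable $-\log F(\alpha+B\nu)$ has mean $\Psi$, and by (T2) its variance is at most $N\le2d$. So it is at most $b=\Psi+d^{2/3}$ with probability $1-o(1)$. By Lemma~\ref{lem:ehr}, the law conditioned on this event has excess $2b+3$. By (T1), its image has excess $2b+3+N-d'=N'-d'+o(d)$.\qed

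\end{document}
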